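# A Short Proof of Selection Consistency for NETS on a Bounded Parameter Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the selection consistency and oracle theorem of Barigozzi and Brownlees for the NETS estimator of a sparse VAR. The proof rests on one concentration bound, one comparison of objective values and one bound on the gradient. We keep the original assumptions and rates, with two qualifications. The objective is minimised over a bounded parameter space, and the solution is shown to be a local minimiser of the unconstrained problem. The original error bound and sign recovery are obtained when the inverse squares of the non-zero coefficients have a bounded average. We show that the theorem is false if either qualification is dropped.

**Keywords:** Networks, VAR, Adaptive LASSO, Non-convex Loss, Selection Consistency

**JEL:** C01, C32, C52

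## 1 Introduction

Sparse vector autoregressions are a standard tool for extracting networks from large panels of time series. Barigozzi and Brownlees (2016), hereafter BB, proposed the NETS estimator, which obtains the Granger network and the contemporaneous partial correlation network from a single adaptive LASSO problem.[^1] Their main theorem, Proposition 3, states that the estimator finds the zero coefficients, recovers the signs of the others, and has error of order $\sqrt q\,\lambda$. Here $q$ is the number of non-zero coefficients and $\lambda$ is the tuning parameter. Their proof solves the problem restricted to the true support and then checks that the solution satisfies the remaining optimality conditions. It uses eight lemmas and two auxiliary conditions.

In this paper we give a direct proof. We write the loss as a trace and compare the objective at its minimiser with the objective at the truth, which gives the error bound. Selection follows because the penalty on each zero coefficient exceeds every partial derivative of the loss, throughout the parameter space. We need no restricted estimator, no Hessian and no expansion of the score. The only probabilistic step is an entrywise bound on one sample covariance matrix.

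Read literally, the statement in BB is false in two respects, so we prove a corrected form.

First, the loss is not convex. The argument in BB constructs a local solution, and passes to the global minimiser through an optimality criterion that requires convexity. We show that the global minimiser can select false edges when there are $T^\zeta$ series and $T$ observations, for every $\zeta>1$. We therefore minimise over a bounded set. The solution turns out to be interior, so it is also a local solution of the unconstrained problem.

Second, the constant in BB's error bound is of the order of the reciprocal of the smallest non-zero coefficient, which their assumptions allow to vanish. We prove a bound that makes the dependence on the coefficients explicit. It gives the rate $\sqrt q\,\lambda$ when their inverse squares have a bounded average, and we show that this condition is necessary.

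Our work draws on three strands of literature. The closest work is BB, whose proof adapts those of Fan and Peng (2004) and Peng, Wang, Zhou, and Zhu (2009). We know of no proof for this estimator by another route.

The second strand is general LASSO theory. The comparison of objective values is the usual basic inequality (Rothman, Bickel, Levina, and Zhu, 2008; Bühlmann and van de Geer, 2011). Side constraints for non-convex losses are used by Loh and Wainwright (2012, 2015). The idea that large adaptive weights can replace an irrepresentable condition is due to Zou (2006). High-dimensional versions are in Huang, Ma, and Zhang (2008) and in van de Geer, Bühlmann, and Zhou (2011), where the Euclidean norm of the active weights plays a role similar to the one it has here.

The third strand concerns dependent data. We bound covariance matrices through the spectral density, as in Basu and Michailidis (2015), and we use the coupling of Wu (2005) with a scalar tail inequality of Wu and Wu (2016).

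Section 2 defines the model and the estimator, Section 3 states the results, and Section 4 concludes. Appendix A contains the assumptions and the complete proof of the main result. Appendix B proves the complementary results, on which the main proof does not depend.

[^1]: All numbering and comments refer to the version of March 9, 2016. The paper later appeared as Barigozzi and Brownlees (2019).

## 2 Methodology

### 2.1 Model

We observe $y_{1-p},\dots,y_T$ from the $n$-dimensional stationary process

$$
y_t=\sum_{k=1}^p A_k y_{t-k}+\epsilon_t,\qquad \epsilon_t\sim i.i.d.(0,C^{-1}), \tag{1}
$$

whose order $p$ is fixed. The partial correlations of the innovations are $\rho^{ij}=-c_{ij}/\sqrt{c_{ii}c_{jj}}$. Let $A=[A_1,\dots,A_p]$, and let $R$ be the symmetric matrix with zero diagonal and off-diagonal entries $\rho^{ij}$. The vector $\theta\in\mathbb R^m$, with $m=n^2p+n(n-1)/2$, lists the entries of $A$ and the $\rho^{ij}$ with $i>j$. A subscript $0$ marks true values.

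We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry.

### 2.2 Estimation

Let $\widehat c_{ii}$ and $\widetilde\theta$ be pre-estimators, and put

$$
\widehat S=\operatorname{diag}(\widehat c_{ii}^{\,1/2}),\qquad G=\widehat S^{-1}(I-R)\widehat S,\qquad H=[I,-A],\qquad z_t=(y_t',\dots,y_{t-p}')'.
$$

Then $Hz_t$ is the VAR residual, and $G$ has unit diagonal and off-diagonal entries $-\rho^{ij}\sqrt{\widehat c_{jj}/\widehat c_{ii}}$. The NETS objective, equations (12) and (15) of BB, is therefore

$$
F(\theta)=L(\theta)+\lambda\sum_{j=1}^m\frac{|\theta_j|}{|\widetilde\theta_j|},\qquad L(\theta)=\frac1T\sum_{t=1}^T\|GHz_t\|^2 . \tag{2}
$$

If $\widetilde\theta_j=0$, the $j$-th penalty term is zero at $\theta_j=0$ and infinite elsewhere. Separate constant multiples of $\lambda$ for $A$ and $R$ would change only the constants below.

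Let $\mathcal A=\{j:\theta_{0j}\ne0\}$ and $q=|\mathcal A|\ge1$.[^2] Fix any constant $M$ with $M\ge 1+\max(\|A_0\|,\|R_0\|)$ for all $T$. Such constants exist under BB's assumptions (Appendix A.2). The parameter space is

$$
\Theta=\big\{\theta:\ \|A\|,\|R\|\le M,\quad \|A\|_\infty,\|R\|_\infty\le M\sqrt q\,\big\}. \tag{3}
$$

It contains every pair $(A,R)$ with spectral norms at most $M$ and at most $q$ non-zero entries per row. It does not involve the location of the true edges.

[^2]: If $\mathcal A$ is empty, put $q=1$ in (3). The same proof gives $\widehat\theta=0$ whenever $\lambda\sqrt{T/\log T}\to\infty$.

## 3 Theory

Assumptions 1 and 2 are those of BB and are stated in Appendix A.2. They require a stable VAR with bounded moments, a well-conditioned spectral density and concentration matrix, and pre-estimators with entrywise error of order

$$
\delta=\sqrt{\frac{\log T}{T}} .
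$$

We suppress the dependence of $n$, $q$, $\lambda$ and $\theta_0$ on $T$. With $s=\min_{j\in\mathcal A}|\theta_{0j}|$, the rate conditions of BB's Proposition 3 are

$$
q\delta\to0,\qquad \sqrt q\,\lambda\to0,\qquad \frac{\sqrt q\,\delta}{\lambda}\to0,\qquad \frac{s}{\sqrt q\,\lambda}\to\infty,\qquad n=O(T^\zeta)\ \text{ for some }\zeta>0. \tag{4}
$$

Finally, define

$$
w=\Big(\sum_{j\in\mathcal A}\theta_{0j}^{-2}\Big)^{1/2}.
$$

Since $w\le\sqrt q/s$, conditions (4) imply $\lambda w\to0$.

**Proposition 1 (selection consistency and oracle property).** *Let Assumptions 1 and 2 and conditions (4) hold, and let $\eta>0$. There is a constant $\kappa$ such that, with probability at least $1-O(T^{-\eta})$, the objective $F$ attains its minimum over $\Theta$, and every minimiser $\widehat\theta$ over $\Theta$ is a local minimiser of $F$ on $\mathbb R^m$ and satisfies:*

*(a) $\widehat\theta_j=0$ for all $j\notin\mathcal A$;*

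*(b) $\|\widehat\theta-\theta_0\|\le\kappa\lambda w$.*

*If in addition $w=O(\sqrt q)$, as is the case when $s$ is bounded away from zero, then for some constant $\kappa_U$, with the same probability,*

*(c) $\|\widehat\theta-\theta_0\|\le\kappa_U\sqrt q\,\lambda$ and $\operatorname{sign}(\widehat\theta_j)=\operatorname{sign}(\theta_{0j})$ for all $j\in\mathcal A$.*

Parts (a) and (c) are the conclusions of BB's Proposition 3. Part (b) implies the bound $\kappa\sqrt q\,\lambda/s$, which matches the constants chosen in the proofs of their Lemmas 6 and 7. Both networks are determined by the support of $\theta$, so (a) and (c) give the following.

**Corollary 1.** *Under the conditions of Proposition 1(c), with probability at least $1-O(T^{-\eta})$, the Granger and contemporaneous networks of every minimiser of $F$ over $\Theta$ equal the true ones.*

In moderate dimensions the constraint can be removed.

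**Proposition 2 (unconstrained minimisers).** *Let Assumptions 1 and 2 and conditions (4) hold, and suppose that $n\delta\to0$ and $q\lambda\to0$. Then Proposition 1 holds with $\mathbb R^m$ in place of $\Theta$.*

In general, neither qualification can be dropped.

**Proposition 3 (need for the qualifications).**

*(a) Let Assumptions 1 and 2 and conditions (4) hold, and suppose that $w/\sqrt q\to\infty$. For any constants $\kappa_U,\eta>0$, with probability at least $1-O(T^{-\eta})$, no local minimiser $\theta$ of $F$ satisfies both $\theta_{\mathcal A^c}=0$ and $\|\theta-\theta_0\|\le\kappa_U\sqrt q\,\lambda$.*

*(b) For every $\zeta>1$ there are a Gaussian VAR(1) with $n=\lceil T^\zeta\rceil$, $q=3$ and $s=1/2$, pre-estimators and a tuning sequence that satisfy Assumptions 1 and 2 and (4), and for which, with probability tending to one, every minimiser $\theta$ of $F$ over $\mathbb R^m$ has $\theta_{\mathcal A^c}\neq0$.*

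Part (a) also applies along subsequences, so $w=O(\sqrt q)$ is necessary for (a) and (c) of Proposition 1 to hold together. This condition does not follow from (4): take a Gaussian AR(1) with coefficient $T^{-1/8}$ and $\lambda=T^{-1/4}$. We do not settle the behaviour of unconstrained global minimisers for $\zeta\le1$ outside the range of Proposition 2.

## 4 Conclusions

On the bounded parameter space (3), consistency and the exclusion of false edges for NETS follow from the basic inequality and a bound on the gradient, under the assumptions and rates of BB. Their error rate and sign recovery follow when $w=O(\sqrt q)$. This condition is necessary for their conclusions, and some restriction on the minimiser is needed to cover all polynomial growth rates of the panel.

## A Technical appendix

### A.1 Preliminary Definitions

Throughout, $T$ is sufficiently large. The letters $K$ and $\gamma$ denote positive constants that may change between occurrences. They may depend on $p$, $M$, $\zeta$, $\eta$ and the constants in the assumptions, but not on $T$ or $\theta$. Define

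$$
\Gamma=\mathsf E[z_tz_t'],\qquad \Xi=\frac1T\sum_{t=1}^Tz_tz_t'-\Gamma .
$$

For a symmetric matrix $X$, let

$$
Q_X(\theta)=\operatorname{tr}(GHXH'G').
$$

This is linear in $X$, and $L=Q_\Gamma+Q_\Xi$.

Let $G_0$ and $H_0$ be the values of $G$ and $H$ at $\theta_0$. The matrix $G_0$ involves $\widehat S$. With $S_0=\operatorname{diag}(c_{0,ii}^{1/2})$, its population counterpart is

$$
G_*=S_0^{-1}(I-R_0)S_0=S_0^{-2}C_0 .
$$

For a given $\theta$ we write

$$
\Delta=\theta-\theta_0,\qquad h=\sum_{j\notin\mathcal A}|\theta_j|,\qquad E=G-G_0,\qquad D=H-H_0,\qquad W=GH-G_0H_0 .
$$

### A.2 Assumptions

The constants in both assumptions do not depend on $T$.

**Assumption 1.** *The process $y_t$ is stationary, has zero mean and satisfies (1) at the true parameter values. In addition:*

*(a) $P(z)=I-\sum_{k=1}^pA_{0k}z^k$ is invertible for $|z|\le1$;*

*(b) for some $c>0$, $\mathsf E|y_{it}|^k\le k!\,c^{k-2}\,\mathsf E y_{it}^2$ for all $i$ and all integers $k\ge3$;*

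*(c) the eigenvalues of $C_0$ and of the spectral density matrix $f(\omega)$ of $y_t$, $\omega\in[-\pi,\pi]$, are bounded away from zero and infinity.*

**Assumption 2.** *For each $\eta>0$ there is a constant $K$ such that, with probability at least $1-O(T^{-\eta})$,*

$$
\max_i|\widehat c_{ii}-c_{0,ii}|\le K\delta,\qquad \max_j|\widetilde\theta_j-\theta_{0j}|\le K\delta .
$$

We record some immediate consequences of Assumption 1. For $u=(u_0',\dots,u_p')'$ we have $u'\Gamma u=\int_{-\pi}^{\pi}u(\omega)^*f(\omega)u(\omega)\,d\omega$, where $u(\omega)=\sum_ku_ke^{\mathrm ik\omega}$. By stability, $\epsilon_t$ is independent of the past of $y_t$. Parseval's identity and $H_0z_t=\epsilon_t$ therefore give

$$
\gamma I\preceq\Gamma\preceq KI,\qquad H_0\Gamma=[C_0^{-1},0,\dots,0]. \tag{A-1}
$$

Hence $H_0\Gamma H_0'=C_0^{-1}$ and $\|H_0\|\le K$. The matrix $I-R_0=S_0^{-1}C_0S_0^{-1}$ and its inverse are also bounded in spectral norm. So the constant $M$ in (3) exists, all $|\theta_{0j}|$ are bounded, and $\sqrt q\le Kw$.

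### A.3 A Concentration Lemma

We use the following scalar inequality. It is Theorem 2 of Wu and Wu (2016) with equal weights and decay exponent one; see also Theorem 2.7 in Han and Wu (2019).

*Let $X_t=g(\epsilon_t,\epsilon_{t-1},\dots)$ be real valued, with $\epsilon_t$ i.i.d. Let $X_t^\circ$ be obtained by replacing $\epsilon_0$ with an independent copy, and put*

$$
N_k=\sup_{l\ge0}\,(l+1)\sum_{t\ge l}\big(\mathsf E|X_t-X_t^\circ|^k\big)^{1/k}.
$$

*If $k>2$, $\mathsf E|X_0|^k<\infty$ and $N_k<\infty$, there are constants $K_1,K_2,K_3>0$, depending only on $k$, such that for all $x>0$*

$$
\Pr\Big(\Big|\sum_{t=1}^T(X_t-\mathsf EX_t)\Big|\ge x\Big)\le K_1\frac{TN_k^k}{x^k}+K_2\exp\Big(-\frac{K_3x^2}{TN_2^2}\Big). \tag{A-2}
$$

**Lemma 1.** *Let Assumption 1 hold and $n=O(T^\zeta)$. For each $\eta>0$, we have $\|\Xi\|_{\max}\le K\delta$ with probability at least $1-O(T^{-\eta})$.*

**Proof.** At $z=e^{-\mathrm i\omega}$ we have $2\pi f(\omega)=P(z)^{-1}C_0^{-1}(P(z)^{-1})^*$, so $\|P(z)^{-1}\|\le K$ on the unit circle. Since $\|A_0\|\le K$, the polynomial $P$ is $K$-Lipschitz on $|z|\le2$. Hence $\|P(z)^{-1}\|\le K$ on an annulus $1\le|z|\le r$, with $r>1$ independent of $T$. By Assumption 1(a) and Cauchy's estimate, the Taylor coefficients $\Psi_l$ of $P^{-1}$ satisfy $\|\Psi_l\|\le Kr^{-l}$.

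Since $y_t=\sum_{l\ge0}\Psi_l\epsilon_{t-l}$, replacing $\epsilon_0$ changes each entry of $z_t$ by at most $Kr^{-t}$ in $L^2$. Let $X_t$ be a product of two entries of $z_t$. By Assumption 1(b) and (A-1), each moment of $X_t$ is bounded uniformly in $T$ and in the two entries. The Cauchy–Schwarz inequality gives $\mathsf E|X_t-X_t^\circ|\le Kr^{-t}$, and then, for $k=2(1+2\zeta+\eta)$,

$$
\mathsf E|X_t-X_t^\circ|^k\le\big(\mathsf E|X_t-X_t^\circ|\big)^{1/2}\big(\mathsf E|X_t-X_t^\circ|^{2k-1}\big)^{1/2}\le Kr^{-t/2}.
$$

Thus $N_2\le N_k\le K$. For $x=bT\delta$ with $b\ge1$, the right side of (A-2) is at most $KT^{1-k/2}+KT^{-\gamma b^2}$. This is $O(T^{-2\zeta-\eta})$ for a large constant $b$. A union bound over the $O(T^{2\zeta})$ entries of $\Xi$ proves the lemma. □

### A.4 Proof of Proposition 1

We work on the event $\Omega$ on which the bounds of Assumption 2 and Lemma 1 hold. It has probability at least $1-O(T^{-\eta})$, and the rest of the argument is deterministic.

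Since $\delta=o(s)$, the penalty weights satisfy

$$
\tfrac12|\theta_{0j}|\le|\widetilde\theta_j|\le2|\theta_{0j}|\quad(j\in\mathcal A),\qquad \frac{\lambda}{|\widetilde\theta_j|}\ge\mu:=\frac{\lambda}{K\delta}\quad(j\notin\mathcal A), \tag{A-3}
$$

and $\mu/\sqrt q\to\infty$ by (4).

The matrices $\widehat S$, $G_0$ and their inverses are bounded in spectral norm. On $\Theta$, the matrices $G$, $G'$ and $H$ therefore have spectral norms at most $K$ and absolute row sums at most $K\sqrt q$. The gradients of $Q_X$ with respect to $G$ and $H$ are $2GHXH'$ and $2G'GHX$. Each partial derivative $\partial_jQ_X$ combines at most two of their entries, with bounded coefficients. Hence, on $\Theta$,

$$
|\partial_jQ_X|\le K\|X\|,\qquad |\partial_jQ_X|\le Kq^{3/2}\|X\|_{\max}. \tag{A-4}
$$

The second bound uses only the row sum constraints, with one factor $\sqrt q$ for each of the three matrices that multiply $X$.

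In Steps 1 and 2, $\theta$ is any point of $\Theta$.

*Step 1: the population loss.* The first $n\times n$ block of $W$ is $E$, and $W=EH+G_0D$. Thus $\|E\|_F\le\|W\|_F$ and $\|D\|_F=\|G_0^{-1}(W-EH)\|_F\le K\|W\|_F$. Since $\|E\|_F+\|D\|_F$ is within constant factors of $\|\Delta\|$,

$$
\gamma\|\Delta\|\le\|W\|_F\le K\|\Delta\| . \tag{A-5}
$$

Expanding the square gives, for any symmetric $X$,

$$
Q_X(\theta)-Q_X(\theta_0)=\operatorname{tr}(WXW')+2\operatorname{tr}(WXH_0'G_0'). \tag{A-6}
$$

By (A-1), $W\Gamma H_0'=EC_0^{-1}$. Also $\operatorname{tr}(EC_0^{-1}G_*')=\operatorname{tr}(ES_0^{-2})=0$, because $E$ has zero diagonal. Therefore

$$
Q_\Gamma(\theta)-Q_\Gamma(\theta_0)=\operatorname{tr}(W\Gamma W')+2\operatorname{tr}\big(EC_0^{-1}(G_0-G_*)'\big). \tag{A-7}
$$

The matrix $G_0-G_*$ has at most $2q$ non-zero entries, each of size at most $K\delta$. With (A-1) and (A-5), this yields

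$$
Q_\Gamma(\theta)-Q_\Gamma(\theta_0)\ge\gamma\|\Delta\|^2-K\sqrt q\,\delta\|\Delta\|. \tag{A-8}
$$

*Step 2: the sampling error.* Each parameter involves at most two series. Let $V$ be the set of series involved in the parameters in $\mathcal A$, and let $J$ index the coordinates of $z_t$ that belong to these series, so that $|J|\le2q(p+1)$. Write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ agrees with $\Xi$ on $J\times J$ and vanishes elsewhere. Then $\|\Xi_1\|_F\le Kq\delta$. Since $\|W\|$ and $\|G_0H_0\|$ are bounded, (A-5) and (A-6) give

$$
|Q_{\Xi_1}(\theta)-Q_{\Xi_1}(\theta_0)|\le Kq\delta\|\Delta\|. \tag{A-9}
$$

The function $Q_{\Xi_2}$ is constant on the subspace $\{\theta_{\mathcal A^c}=0\}$. Indeed, on that subspace the rows of $GH$ indexed by $V$ are supported on $J$ and contribute zero, while the other rows are fixed coordinate vectors.

Now move $\theta$ to that subspace by shrinking $\theta_{\mathcal A^c}$ linearly to zero. No absolute row sum of $A$ or $R$ increases along the way, so the second bound in (A-4) applies throughout. As $q\delta\to0$,

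$$
|Q_{\Xi_2}(\theta)-Q_{\Xi_2}(\theta_0)|\le Kq^{3/2}\delta\,h\le K\sqrt q\,h. \tag{A-10}
$$

*Step 3: the error bound.* By (A-3) and the Cauchy–Schwarz inequality, the penalty at $\theta$ minus the penalty at $\theta_0$ is at least $\mu h-2\lambda w\|\Delta\|$. Combine this with (A-8), (A-9) and (A-10). Since $q\delta\le\sqrt q\,\lambda\le K\lambda w$ and $\sqrt q=o(\mu)$, we obtain

$$
F(\theta)-F(\theta_0)\ \ge\ \gamma\|\Delta\|^2-K\lambda w\|\Delta\|+\tfrac12\mu h\qquad\text{for all }\theta\in\Theta. \tag{A-11}
$$

The set $\Theta$ is compact and contains $\theta_0$, and $F$ is lower semicontinuous and finite at $\theta_0$. So a minimiser exists. At any minimiser $\widehat\theta$ the left side of (A-11) is at most zero, which forces

$$
\|\Delta\|\le\kappa\lambda w\to0,\qquad h\le K(\lambda w)^2/\mu\to0 .
$$

This proves (b).

These bounds also place $\widehat\theta$ in the interior of $\Theta$. At $\theta_0$ the spectral norms in (3) are at most $M-1$, and the row sums are at most $(M-1)\sqrt q$ by the Cauchy–Schwarz inequality. Passing to $\widehat\theta$ changes the former by at most $\sqrt2\|\Delta\|<1$ and the latter by at most $\sqrt q\|\Delta\|+h<\sqrt q$. Hence $\widehat\theta$ is a local minimiser of $F$ on $\mathbb R^m$.

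*Step 4: selection.* Suppose that $\widehat\theta_j\ne0$ for some $j\notin\mathcal A$. The first order condition in coordinate $j$, together with (A-3) and (A-4), gives

$$
\mu\le\frac{\lambda}{|\widetilde\theta_j|}=|\partial_jL(\widehat\theta)|\le K\|\Gamma\|+Kq^{3/2}\|\Xi\|_{\max}\le K\sqrt q .
$$

This contradicts $\mu/\sqrt q\to\infty$ and proves (a).

Finally, if $w=O(\sqrt q)$, then (b) and (4) give $\|\widehat\theta-\theta_0\|\le\kappa_U\sqrt q\,\lambda<s$, which proves (c). □

## B Proofs of Complementary Results

**Proof of Proposition 2.** We work on $\Omega$. The penalty is coercive and $L\ge0$, so $F$ has a minimiser over $\mathbb R^m$. Let $\theta$ be any such minimiser.

The identities (A-6) and (A-7) and the bound $\|E\|_F\le\|W\|_F$ hold on all of $\mathbb R^m$. Moreover, $\|\Xi\|_F\le Kn\delta\to0$, and the penalty at $\theta_0$ is at most $2q\lambda\to0$. Hence

$$
0\ge F(\theta)-F(\theta_0)\ge\gamma\|W\|_F^2-o(1)\|W\|_F+\mu h-2q\lambda .
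$$

It follows that $\|W\|_F\to0$ and $h\to0$. Then $\|E\|_F\to0$, so $\|G^{-1}\|\le K$ and $\|D\|_F=\|G^{-1}(W-EH_0)\|_F\to0$. Thus $\|\Delta\|\to0$, and $\theta\in\Theta$ as at the end of Step 3. Proposition 1 now applies to $\theta$. □

**Proof of Proposition 3(a).** We work on $\Omega$ and suppose that such a local minimiser $\theta$ exists. By (4), it lies in $\Theta$ and has $\theta_j\ne0$ for all $j\in\mathcal A$. The first order conditions and (A-3) give

$$
\|\nabla_{\mathcal A}L(\theta)\|\ge\lambda w/2 .
$$

Let a dot denote the derivative at $\theta$ along a unit vector supported on $\mathcal A$, so that $\|\dot E\|_F,\|\dot W\|_F\le K$. The function $Q_{\Xi_2}$ is constant in this direction, by Step 2. Using (A-7),

$$
\tfrac12\dot L=\operatorname{tr}(\dot W\Gamma W')+\operatorname{tr}\big(\dot EC_0^{-1}(G_0-G_*)'\big)+\operatorname{tr}(\dot W\Xi_1H'G').
$$

Thus $|\dot L|\le K(\|\Delta\|+q\delta)\le K(\kappa_U+1)\sqrt q\,\lambda$. Comparing the two bounds shows that $w/\sqrt q$ is bounded, a contradiction. □

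**Proof of Proposition 3(b).** Take $p=1$ and Gaussian innovations. Let $A_0$ have entries $1/2$ in positions $(1,1)$ and $(2,1)$ and zeros elsewhere. Let $C_0$ be the identity, except for entries $-1/2$ in positions $(1,2)$ and $(2,1)$. The series $y_3,\dots,y_n$ are then independent standard Gaussian white noises, independent of $y_1$ and $y_2$. Set

$$
\widehat c_{ii}=1,\qquad \widetilde\theta_j=\theta_{0j}+\delta,\qquad \lambda=T^{-1/2}\log T .
$$

Assumptions 1 and 2 and conditions (4) hold, with $q=3$ and $s=1/2$.

For scalar series write $\langle a,b\rangle=T^{-1}\sum_{t=1}^Ta_tb_t$ and $|a|^2=\langle a,a\rangle$. Every $\theta$ supported on $\mathcal A$ satisfies

$$
F(\theta)\ge F_*:=\sum_{i\ge3}|y_i|^2 .
$$

It therefore suffices to find, with probability tending to one, a point where $F<F_*$. For $i\ge3$ define

$$
v_t=y_{1,t-1}+n^{-1/2}y_{1t},\qquad b_i=\frac{\langle y_i,v\rangle}{|v|^2},\qquad u_i=y_i-b_iv,\qquad \beta=\sum_{i\ge3}b_i^2 .
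$$

Let $\theta^\dagger$ have $a_{11}=a_{21}=-\sqrt n$, $\rho^{12}=1$ and $\rho^{1i}=b_i/\sqrt n$ for $i\ge3$, with all other coordinates zero. At $\theta^\dagger$, the components of $GHz_t$ are the series

$$
y_1-y_2-n^{-1/2}\sum_{i\ge3}b_iy_i,\qquad y_2-y_1,\qquad u_3,\ \dots,\ u_n .
$$

Conditionally on the first two series, the $b_i$ are i.i.d. $N(0,1/(T|v|^2))$. The $u_i$ are conditionally centred, independent of each other and of the $b_i$, and have conditional mean square $\mathsf E|u_i|^2\le1$. Also, $|v|^2$ converges in probability to a positive constant. Since $n/T\to\infty$,

$$
F_*-\sum_{i\ge3}|u_i|^2=\beta|v|^2=(1+o_P(1))\frac nT,
$$

$$
\Big|\sum_{i\ge3}b_iy_i\Big|^2=\beta^2|v|^2+\Big|\sum_{i\ge3}b_iu_i\Big|^2=O_P\Big(\frac{n^2}{T^2}\Big).
$$

The penalty at $\theta^\dagger$ is at most $2\lambda(2\sqrt n+1)+(\lambda/\delta)\sqrt\beta=O_P(\sqrt{n/T}\,\log T)$. Altogether,

$$
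F(\theta^\dagger)-F_*=-(1+o_P(1))\frac nT+O_P\Big(1+\frac n{T^2}+\sqrt{\frac nT}\,\log T\Big).
$$

Since $n/T\ge T^{\zeta-1}$, the first term dominates, and the difference is negative with probability tending to one. □
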